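\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{\Large Reopen the Gaps: Optimal Learning Rates for Revenue Management When the Optimal Price Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller with fixed inventories, one selling season and an unknown demand function. For a single product in a stationary market of size $n$, Wang, Deng and Ye showed that non-parametric learning attains the parametric relative regret $n^{-1/2}$, up to logarithmic factors. The same rate is now known for networks. In these models the optimal deterministic price is constant. We give revenue earned at time $t$ a known weight $g(t)$, which represents discounting or a seasonal change in willingness to pay and makes the optimal price move.

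For every nonconstant piecewise analytic $g$ we determine the minimax regret up to logarithmic factors. It is never $n^{-1/2}$. With one resource it is $n^{-2/5}$ under discounting and $n^{-1/3}$ under a two-level calendar, and the rates in between are $n^{-(k+1)/(3k+1)}$, where $k\ge3$ measures how flat $g$ becomes. With two or more scarce resources it is always $n^{-1/3}$. Parametric learning still attains $n^{-1/2}$, and a single-product seller who sees valuations attains $n^{-2/3}$, so both kinds of information are worth a power of $n$. The main new difficulty is that the seller must forecast her sales at prices she does not yet want to charge.
\end{abstract}

\section{Introduction}

Airlines raise fares as departure approaches, fashion retailers lower prices as goods age, and a seller who pays interest prefers an early dollar to a late one. Each of them must decide how much of a fixed stock to sell now and how much to keep for later. Often the shape of the season is familiar while the demand function of the product is not.

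Wang, Deng and Ye \cite{wdy} asked how much revenue must be lost to an unknown demand function. They also asked how much of the loss is recovered by knowing its parametric form, or by seeing each customer's valuation. For one product in a stationary market of size $n$, they proved that the minimax relative regret is $n^{-1/2}$ up to logarithmic factors, with or without a parametric form. They concluded that these two kinds of information are worth little, and that a seller should learn at prices that close in on the optimal one.

Their model has a special feature: the deterministic problem is solved by one price. What the seller needs to know is therefore revealed near the price she wants to charge. When the optimal price moves, today's price depends on how much will be sold later, and so on a part of the demand function that today's customers do not reveal. By the time the seller reaches that part, some of her stock is gone.

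In this paper we answer the questions of \cite{wdy} for a moving price. We multiply revenue at time $t$ by a known positive function $g(t)$, which we call the \emph{calendar}, and we allow a network of products and resources. Our contributions are as follows.

\begin{enumerate}
\item We find the minimax regret, up to logarithmic factors, for every nonconstant piecewise analytic calendar and any number of products and resources (Theorems \ref{th:upper} and \ref{th:lower}, and Table \ref{tab}). The rate $n^{-1/2}$ fails for every such calendar, including discounting at an arbitrarily small fixed rate. Networks, which have the same rate as a single product in a stationary market, can now be strictly harder.

\item We show that parametric learning attains $n^{-1/2}$ under every calendar, and that for one product, observed valuations give $n^{-2/3}$ up to logarithmic factors (Theorem \ref{th:info}). Both gaps studied in \cite{wdy} are thus polynomial in $n$ once the optimal price moves.

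\item We give a method for forecasting the resources that an unknown optimal price path will use. It writes this quantity as a signed average of maximal profits and estimates the average by many short learning runs and a few long ones. Its cost is that of estimating a single maximal profit, up to logarithmic factors, however many prices the path visits.
\end{enumerate}

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|}\hline
Calendar & One resource & Two or more\\ \hline
Constant (known: \cite{wdy,mw1,mw2}) & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
Discounting, linear trend, sinusoid & $n^{-2/5}$ & $n^{-1/3}$\\
Flatness $k$, with $3\le k<\infty$ & $n^{-(k+1)/(3k+1)}$ & $n^{-1/3}$\\
A plateau at a level other than $g(0)$ & $n^{-1/3}$ & $n^{-1/3}$\\ \hline
\end{tabular}
\caption{Minimax relative regret of non-parametric learning, up to logarithmic factors.}\label{tab}
\end{table}

\section{Literature Review}

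Pricing a finite stock under known demand was studied by Gallego and van Ryzin \cite{gvr1,gvr2}, whose models allow discounting and time-dependent demand. Zhao and Zheng \cite{zz} treat changing reservation prices. The rule that marginal revenue should grow at the rate of interest goes back to Hotelling \cite{hot}.

For unknown stationary demand, Besbes and Zeevi \cite{bz} obtained regrets of order $n^{-1/4}$ in the non-parametric case and $n^{-1/3}$ in the parametric case, up to logarithmic factors. The work closest to ours is \cite{wdy}, which improved both to $n^{-1/2}$. Our basic subroutine is a version of its shrinking grid search. Lei, Jasin and Sinha \cite{ljs} gave bisection algorithms for the same problem. The rate $n^{-1/2}$ was extended to several customer types by Chen and Gallego \cite{cg} and to networks by Miao and Wang \cite{mw1,mw2}. Like \cite{cg,mw2}, we learn a dual variable in a logarithmic number of updates. In those papers, the consumption associated with a dual variable is observed by acting on it. In ours most of that consumption lies in the future.

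The choice between spending and saving is known to rule out vanishing regret for adversarial bandits with knapsacks \cite{isss}. Liu, Jiang and Li \cite{ljl} bound regret in terms of the amount of non-stationarity, and Lyu and Cheung \cite{lc} let the volume of demand vary and use predictions of it. In our model the change is of constant size and fully known, and it alters the optimal action.

A cumulative regret of $n^{3/5}$, which corresponds to our $n^{-2/5}$, appears in the work of Wang and Chen \cite{wc} on semi-parametric contextual pricing without inventory. It has the same cause as in our Section \ref{sec:track}, namely a continuum of optimal prices to be learned. To our knowledge the forecasting lower bounds of Section \ref{sec:plan}, and the matching upper bounds under inventory constraints, are new. Our rate for observed valuations corresponds to the sample complexity $\epsilon^{-3/2}$ of Huang, Mansour and Roughgarden \cite{hmr} for monopoly pricing with a monotone hazard rate.

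We borrow two further tools. One is multilevel Monte Carlo \cite{hei,gil}, which Asi et al.\ \cite{asi} applied to runs of a stochastic optimization method. The other is linear feedback on inventory, used by Jasin \cite{jas} for known demand and adapted to learning in \cite{mw2}.

\section{Problem Formulation}

\subsection{Model and Assumptions}

There are $d$ products and $m$ resources. The consumption matrix $A\in\R_+^{m\times d}$ has rank $m$, as in \cite{mw2}. The season is $[0,1]$, and in the problem of size $n$ the initial inventory is $nx$, where $x$ has positive coordinates. At time $t$ the seller posts $p_t$, which is either a point of a compact box $\cP\subset\R_+^d$ or the shut-off price $p_\infty$. The sales vector $N(t)$ is a controlled Poisson process with intensity $n\lambda(p_t)$, where $\lambda(p_\infty)=0$. We write $U(t)=AN(t)/n$. A policy $\pi$ is \emph{admissible} if it is non-anticipating and $U(1)\le x$ almost surely. It may be randomized. Its revenue is
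\[
J_n^\pi(\lambda)=E\int_0^1 g(t)\,p_t\cdot dN(t).
\]
The case $d=m=1$, $g\equiv1$ is the model of \cite{wdy}, and an exponential $g$ gives discounting. If all valuations at time $t$ are scaled by $g(t)$, we get the same model with $g(t)p_t$ as the actual price.

The calendar $g$ is known, right-continuous and \emph{piecewise analytic}. That is, $[0,1]$ is a finite union of intervals $P$ of positive length, called pieces, and on each of them $g$ agrees with a positive function $g_P$ that is real analytic near the closure $\bar P$. The \emph{order} of $g_P$ at $t\in\bar P$ is the least $j\ge1$ with $g_P^{(j)}(t)\ne0$, and is $\infty$ if $g_P$ is constant. For nonconstant $g$, the \emph{flatness} $k(g)$ is the largest order among the pairs $(P,t)$ with $g_P(t)\ne g(0)$. Define
\begin{equation}\label{alpha}
k=\begin{cases}\max\{3,k(g)\}&\text{if }m=1,\\ \infty&\text{if }m\ge2,\end{cases}
\qquad\qquad \alpha=\frac{k+1}{3k+1},
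\end{equation}
with $\alpha=1/3$ when $k=\infty$. We put $s=1/g$, which has the same orders as $g$, and $\bar s=\sup s$.

Fix positive constants $M,K,h_1,h_2,\bar\mu,\zeta$. Let $\cM=[0,\bar\mu]^m$ and let $Z$ be the open $\zeta$-neighborhood of $\bar sA^\top\cM$.

\medskip\noindent{\bf Assumption 1.}
\begin{enumerate}
\item $\lambda$ maps $\cP$ one-to-one onto a convex set $\cQ\subset[0,M]^d$. Both $\lambda$ and its inverse $\gamma$ are $K$-Lipschitz.
\item $r(q)=q\cdot\gamma(q)$ is twice differentiable in the interior of $\cQ$, and the eigenvalues of $-\nabla^2r$ lie in $[h_1,h_2]$.
\item For $z\in Z$, the maximal profit $\Pi(z)=\max_{q\in\cQ}\{r(q)-z\cdot q\}$ is positive and is attained at an interior point $q(z)$. We write $p(z)=\gamma(q(z))$.
\item Let $F_I(\mu)=\int_IAq(s(t)A^\top\mu)\,dt$ and $F=F_{[0,1]}$. There is $\mu^*\in\cM$ with $F(\mu^*)\le x$ and $\mu^*\cdot(x-F(\mu^*))=0$.
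\end{enumerate}
The seller knows only that $\lambda$ lies in the class $\Gamma$ of functions satisfying Assumption 1. Parts 1 and 2 are the regularity conditions of \cite{wdy}, written for $d$ products. Parts 3 and 4 say that the optimal prices are interior, with a margin, and that the bid prices $\mu^*$ have a known bound. Resource $i$ is \emph{scarce} if $\mu_i^*>0$.

\subsection{Minimax Regret Objective}

As in \cite{bz,wdy}, we compare with the deterministic problem
\[
J^D(\lambda)=\sup\Big\{\int_0^1g(t)\,p_t\cdot\lambda(p_t)\,dt\ :\ \int_0^1A\lambda(p_t)\,dt\le x\Big\}.
\]
The regret is $R_n^\pi(\lambda)=1-J_n^\pi(\lambda)/(nJ^D(\lambda))$, and we study $\inf_\pi\sup_{\lambda\in\Gamma}R_n^\pi(\lambda)$. A seller who knows $\lambda$ has regret $O(n^{-1}\log n)$ (see Section \ref{sec:info}). Our rates are therefore the same if the benchmark is the optimal policy for known demand.

The letters $c,C$ denote positive constants that may depend on $A,x,\cP,g$ and the constants of $\Gamma$. The notation $O^*(\cdot)$ hides such a constant and a fixed power of $\log n$. We write $u\asymp v$ for $cv\le u\le Cv$, and $|\cdot|$ for the Euclidean norm. Throughout, $n$ is large.

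\section{Main Results: Forecast-and-Pace Algorithm}

\subsection{Preliminary Ideas}

Let $z_t^*=s(t)A^\top\mu^*$, $q_t^*=q(z_t^*)$ and $p_t^*=p(z_t^*)$. Define the profit gap
\[
G(z,p)=\Pi(z)-(p-z)\cdot\lambda(p),\qquad G(z,p_\infty)=\Pi(z).
\]
On the convex set $Y=\{y:A^\top y\in Z\}$ define $W(y)=\Pi(A^\top y)$ and $b(y)=Aq(A^\top y)$. Fix $w_0\in(0,1]$ with $w_0\|A\|\max\{1,\bar s\}<\zeta$. The following standard facts are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The maps $q(\cdot)$ and $p(\cdot)$ are Lipschitz with Lipschitz inverses, and $b=-\nabla W$. For $z\in Z$ and $p\in\cP$, $G(z,p)\asymp|\lambda(p)-q(z)|^2\asymp|p-p(z)|^2$.
\item $\Pi(z_t^*)$ and all coordinates of $q_t^*$ are at least $c$.
\item The path $p_t^*$ solves the deterministic problem, and $J^D\asymp1$. For every non-anticipating price process, feasible or not,
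\begin{equation}\label{identity}
J^D-\frac1nE\int_0^1g(t)\,p_t\cdot dN(t)=E\int_0^1g(t)G(z_t^*,p_t)\,dt+\mu^*\cdot(x-EU(1)).
\end{equation}
\item There are constants $\kappa>0$ and $\theta\in(0,1/2]$ such that for every interval $I$ and all $\mu,\mu'$ within distance $w_0$ of $\cM$,
\[
F_I(\mu')-F_I(\mu)=-|I|\,H(\mu'-\mu)\quad\text{for a matrix $H$ with }\|\mathrm{Id}-\kappa H\|\le1-\theta .
\]
In particular $\mu\mapsto\Proj_{\cM}(\mu+\kappa(F(\mu)-x))$ is a $(1-\theta)$-contraction of $\cM$ with fixed point $\mu^*$.
\end{enumerate}
\end{lemma}

The seller thus has two tasks. She must \emph{track} the price $p(s(t)A^\top\mu)$ for a given $\mu$. Restarting a stationary learning algorithm on blocks of length $\ell$ does this with regret about $\ell^2+(n\ell)^{-1/2}$, which is $n^{-2/5}$ for $\ell=n^{-1/5}$. To find $\mu^*$, she must also \emph{forecast} the consumption $F(\mu)$ at the start of the season.

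Consumption is a derivative of the maximal profit $W$. An experiment on $w^{-4}$ customers finds a value of $W$ within $w^2$, but its derivative only within $w$. The calendar may help. For example, if $m=1$ and $s(t)=1+t$, then $F(\mu)=(W(\mu)-W(2\mu))/\mu$ and no derivative is needed. With one resource and flatness $k$, the forecast error will be $w^{1+1/k}$. Balancing its square against the cost $1/(nw^4)$ of the experiment gives the exponent in \eqref{alpha}. With two resources the path $s(t)\mu$ stays on a ray. The derivative across the ray cannot be integrated out, and the error is $w$ for every nonconstant calendar.

\subsection{Forecast-and-Pace Algorithm}

Our main result is the following.

\begin{theorem}\label{th:upper}
Let $g$ be nonconstant and let $\alpha$ be given by \eqref{alpha}. Algorithm FPA defines an admissible policy $\pi$ with
\[
\sup_{\lambda\in\Gamma}R_n^\pi(\lambda)=O^*(n^{-\alpha}).
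\]
\end{theorem}

Theorem \ref{th:lower} gives the matching lower bound. To describe the algorithm, put
\[
\varepsilon=n^{-\alpha/2},\qquad \beta=\frac{4k}{k+1}\in[3,4],\qquad\text{so that}\qquad \varepsilon^{-\beta}=n\varepsilon^2,\qquad \varepsilon\ge n^{-1/5}.
\]
The algorithm uses three procedures. For a signed measure $\nu$, we write $\|\nu\|$ for its total variation and $\nu^v$ for its translate by $v$. The unit vectors are $\mathbf e_i$. The constants $c_0,C_0,C_1,C_2,\delta_0$ are fixed in the proofs and do not depend on $\lambda$.

\medskip\noindent{\bf Search$(y,S,B)$.} Start from the ball $B$ centered in $\cP$, which by default contains $\cP$, and proceed in rounds. If the current ball has radius $\rho$, take a $c_0\rho$-net of bounded cardinality in its intersection with $\cP$. Post each net point $p$ for time $C_0\rho^{-4}(\log n)/n$. The next ball has radius $\rho/2$ and is centered at the point with the largest value of $(p-A^\top y)\cdot(\text{sales at }p)$. Stop after total time $S/n$ and return
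\[
V=\frac1S\int(p_t-A^\top y)\cdot dN(t).
\]

\noindent{\bf Average$(\nu,y_0,\rho,w)$.} This estimates $\int b\,d\nu$.
\begin{enumerate}[(a)]
\item Run Search at $y_0$ until the radius is at most $\rho$. Let $B$ be the ball of radius $C_1\rho$ around the last center. Let $L$ be the least integer with $4^L\ge w^{-4}$.
\item For each $i\le m$, let $\eta=(\nu^{-w\mathbf e_i}-\nu^{w\mathbf e_i})/(2w)$. If $\eta=0$, the $i$th output is $0$. Otherwise, for each $l=0,\dots,L$, draw $4^{L-l}$ independent points $y$ from $|\eta|/\|\eta\|$. At each point run Search$(y,4^l,B)$ and then Search$(y,4^{l-1},B)$, obtaining $V_l$ and $V_{l-1}$. For $l=0$ omit the second run and put $V_{-1}=0$. Take the mean of
\[
\|\eta\|\,\frac{d\eta}{d|\eta|}(y)\,(V_l-V_{l-1})
\]
over the points. The $i$th output is the sum of these $L+1$ means.
\end{enumerate}

\noindent{\bf Forecast$(\mu,\tau,\sigma,\delta)$.} This estimates $F_{[1-\tau,1]}(\mu)=\int b\,d\nu$, where $\nu$ is the image of Lebesgue measure on $[1-\tau,1]$ under $t\mapsto s(t)\mu$. The argument $\sigma$ is approximately the value of $s$ when the procedure is run. Put
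\[
y_0=\sigma\mu,\qquad\rho=C_2|\mu|\tau,\qquad w_1=\delta/\sqrt\tau,\qquad w_2=\delta^{\beta/4}\sqrt\rho .
\]
If $k=\infty$, return Average$(\nu,y_0,\max\{\rho,w_1\},w_1)$. Otherwise let $\nu_1$ be the restriction of $\nu$ to $|y-y_0|\le\sqrt\delta$, let $\nu_2=\nu-\nu_1$, and return
\[
\text{Average}(\nu_1,y_0,\max\{\sqrt\delta,w_1\},w_1)+\text{Average}(\nu_2,y_0,\rho,w_2).
\]
The second call is omitted if $\nu_2=0$.

\medskip
To \emph{track} $\mu$ on a time interval, cut it into as few blocks as possible, each inside a piece and of length at most $n^{-1/5}$. On a block $[u,u+\ell)$ run Search$(s(u)\mu,n\ell)$.

\noindent\hrulefill

\noindent{\bf Algorithm FPA (Forecast-and-Pace Algorithm):}

\medskip\noindent{\bf Step 1. Initialization.} Fix $t_1$ in the interior of the last piece. If $s(1)\ne s(0)$, choose it so that $s\neq s(0)$ on $[t_1,1]$. Put $t_0=0$, $\tau_0=1$, and $\tau_j=1-t_j=(1-\theta)^{j-1}(1-t_1)$ for $j\ge1$. Let $\bar\jmath$ be the last index with $\tau_{\bar\jmath}\ge\varepsilon^2/w_0^2$.

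\medskip\noindent{\bf Step 2. Learn the bid prices.} Let $\mu^0=0$ and $\delta_i=\max\{\varepsilon,\delta_0(1-\theta/2)^i\}$. While $\delta_i>\varepsilon$, set
\[
\mu^{i+1}=\Proj_{\cM}\big(\mu^i+\kappa(\text{Forecast}(\mu^i,1,s(0),\delta_i)-x)\big).
\]
Call the last iterate $\hat\mu$.

\medskip\noindent{\bf Step 3. Plan the consumption.} Compute $\hat X_0=\text{Forecast}(\hat\mu,1,s(0),\varepsilon)$ and, coordinatewise,
\begin{equation}\label{target}
\hat x=\min\{x,\hat X_0+\hat\mu\}.
\end{equation}
If $s(1)=s(0)$, compute now $\hat X_j=\text{Forecast}(\hat\mu,\tau_j,s(0),\varepsilon)$ for $1\le j\le\bar\jmath$. Otherwise schedule $\hat X_j=\text{Forecast}(\hat\mu,\tau_j,s(t_j),\varepsilon)$ in a window that ends at $t_j$. These windows are left out of the tracking below.

\medskip\noindent{\bf Step 4. Track.} Track $\hat\mu$ until time $t_1$.

\medskip\noindent{\bf Step 5. Pace.} At time $t_j$, for $j=1,2,\dots$, compute
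\begin{equation}\label{pace}
\hat e_j=U(t_j)+\hat X_j-\hat x,\qquad \mu_j=\hat\mu+\frac{\kappa\,\hat e_j}{\theta\tau_j}.
\end{equation}
If $j=\bar\jmath$ or $|\mu_j-\hat\mu|>w_0$, set $j^*=j$ and post $p_\infty$ from now on. Otherwise track $\mu_j$ until $t_{j+1}$.

\medskip\noindent{\bf Stock-out rule.} As soon as some resource has fewer than $\bar A=\max_{i,l}A_{il}$ units left, post $p_\infty$ for the rest of the season.

\noindent\hrulefill

\medskip
The vector $\hat e_j$ is the predicted excess consumption at the end of the season. Without Step 5, an error $\varepsilon$ in the bid prices would waste a fraction $\varepsilon$ of the stock or of the season. The feedback reduces this loss to about $\varepsilon^2$. The split in Forecast uses the fact that experiments near today's optimal price are cheap. This is why the opening level $g(0)$ is excluded from the definition of flatness.

\section{Proof of Theorem \ref{th:upper}}

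We give the main steps here and the remaining details in the Appendix. We analyze the algorithm with the stock-out rule switched off, and Lemma \ref{lem:pace} accounts for the rule. A procedure has \emph{size} $S$ if it runs for time $S/n$. Its \emph{deviation from} $y$ is $n\int|\lambda(p_t)-q(A^\top y)|^2dt$, taken over that time. The first three lemmas ignore the end of the season. We check afterwards that all procedures fit in it.

\begin{lemma}\label{lem:search}
Let $y\in Y$ and $0<S\le n^2$, and let $B$ have radius at most $C$ and contain $p(A^\top y)$. With probability $1-O^*(n^{-4})$, every ball formed by Search$(y,S,B)$ contains $p(A^\top y)$. The deviation $D$ from $y$ and the output $V$ satisfy $ED^2=O^*(S)$ and $E(V-W(y))^2=O^*(1/S)$.
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{app:search}. $\Box$

\medskip
The next lemma is the central estimate. It shows that the accuracy of a forecast is governed by how much $\nu$ changes under a small translation.

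\begin{lemma}\label{lem:average}
Let $\nu$ be a finite measure on $\bar s\cM$, supported within distance $\rho\le C$ of $y_0\in\bar s\cM$. Let $n^{-1/4}\le w\le\min\{\rho,w_0\}$ and $\omega=\sup_{|v|\le w}\|\nu-\nu^v\|$. Then Average$(\nu,y_0,\rho,w)$ has size $O^*(w^{-4})$ and expected deviation $O^*(\rho^2w^{-4})$ from $y_0$. It estimates $\int b\,d\nu$ with root mean square error $O^*(w\omega)$.
\end{lemma}

\noindent{\bf Proof.} Part (a) has size $O^*(\rho^{-4})$, and each level of part (b) has size at most $2\cdot4^L$. This proves the size bound.

Choose $C_1$ so that, if the last ball of part (a) contains $p(A^\top y_0)$, then $B$ contains $p(A^\top y)$ for all $y\in Y$ with $|y-y_0|\le2\rho$. Call this event success. By Lemma \ref{lem:search}, it fails with probability $O^*(n^{-4})$, and part (a) has expected deviation $O^*(\rho^{-2})\le O^*(\rho^2w^{-4})$. The radii in Search halve, so on success every price posted in part (b) is within $C\rho$ of $p(A^\top y_0)$. The deviation bound follows.

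Fix $i$. We have $\|\eta\|\le\omega/w$. Since $b=-\nabla W$,
\[
\int W\,d\eta=\int\frac1{2w}\int_{-w}^wb_i(y+u\mathbf e_i)\,du\,\nu(dy).
\]
Put $\phi_u(y)=b_i(y+u\mathbf e_i)-b_i(y)$, so that $|\phi_u|\le Cu$. Then
\begin{equation}\label{bias}
\Big|\int W\,d\eta-\int b_i\,d\nu\Big|=\Big|\frac1{2w}\int_0^w\!\!\int\phi_u\,d(\nu-\nu^{-u\mathbf e_i})\,du\Big|\le Cw\omega .
\end{equation}

Condition on a successful part (a). The samples in part (b) are then independent. Their means telescope, so the output has mean $\int E[V_L\mid y]\,\eta(dy)$. By Lemma \ref{lem:search} this is within $\|\eta\|O^*(2^{-L})$ of $\int W\,d\eta$. The same lemma and the boundedness of $W$ give $E(V_l-V_{l-1})^2=O^*(4^{-l})$ for $l\ge0$. Level $l$ therefore contributes a variance of $\|\eta\|^2O^*(4^{-l})/4^{L-l}=\|\eta\|^2O^*(4^{-L})$. So the mean square error for $\int W\,d\eta$ is $\|\eta\|^2O^*(w^4)=O^*(w^2\omega^2)$.

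On failure we still have $EV_l^2\le C$, so failure adds $\|\eta\|^2O^*(n^{-4})$, which is smaller. Together with \eqref{bias} this proves the lemma. $\Box$

\medskip
By the choice of $t_1$, there is a constant $C_2$ such that every call of Forecast in FPA satisfies
\begin{equation}\label{level}
|s(t)-\sigma|\le C_2\min\{\tau,|s(t)-s(0)|\}\qquad\text{for }t\in[1-\tau,1].
\end{equation}
Indeed, $s$ is bounded and is Lipschitz on the last piece, and either $\sigma=s(0)$ or $|s-s(0)|\ge c$ on $[1-\tau,1]$. Choose $\delta_0\le w_0$ with $\delta_0^{3/4}\sqrt{C_2\bar\mu}\le w_0$.

\begin{lemma}\label{lem:forecast}
Let $\mu\in\cM$, $\varepsilon\le\delta\le\delta_0$ and $\delta^2/w_0^2\le\tau\le1$, and let $\sigma\in(0,\bar s]$ satisfy \eqref{level}. Then Forecast$(\mu,\tau,\sigma,\delta)$ has root mean square error $O^*(\delta\sqrt\tau)$, expected deviation $O^*(\delta^{-\beta})$ from $\sigma\mu$, and size $O^*(\delta^{-\beta-1}\min\{1,\tau/\sqrt\delta\})$.
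\end{lemma}

\noindent{\bf Proof.} We apply Lemma \ref{lem:average}. By \eqref{level}, $\nu$ is supported within $\rho$ of $y_0$. Note that $\delta^{-\beta-1}\le n$.

In the call with $w_1$ we have $w_1\le w_0$ and $\omega\le2\tau$, so $w_1\omega\le2\delta\sqrt\tau$. The size is controlled by $w_1^{-4}=\tau^2\delta^{-4}\le\tau^2\delta^{-\beta-1}$. The expected deviation is $O^*(\delta^{-4})$ if $k=\infty$. Otherwise it is $O^*(\max\{\delta,w_1^2\}w_1^{-4})=O^*(\delta^{-3})$. Both are $O^*(\delta^{-\beta})$.

The call with $w_2$ is made only if $k<\infty$, so that $m=1$, and $\rho>\sqrt\delta$. Then $w_2\le\min\{\rho,w_0\}$ and $w_2^{-4}=\delta^{-\beta}\rho^{-2}\le\delta^{-\beta-1}$. Also $\tau\ge c\sqrt\delta$, which gives the size bound. The deviation bound is $\rho^2w_2^{-4}=\delta^{-\beta}$. In Appendix \ref{app:rough} we prove that
\begin{equation}\label{rough}
\sup_{|v|\le w}\|\nu_2-\nu_2^v\|\le C\big((w/\mu)^{1/k}+w/\sqrt\delta\big)\qquad(w>0).
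\end{equation}
Since $\rho=C_2\mu\tau$ and $\beta\ge3$, it follows that
\[
w_2\omega\le C\big(\delta\,\rho^{\frac12+\frac1{2k}}\mu^{-\frac1k}+\delta^{\frac{\beta-1}2}\rho\big)\le C\delta\sqrt\tau.\qquad\Box
\]

We state the effect of Step 5 in a form that can be used again. Call a policy \emph{paced} if, for some fixed $t_1\in(0,1)$ and some $\bar\jmath$, it produces $\hat\mu\in\cM$ and $\hat X_0$ by time $t_1$, produces $\hat X_j$ by time $t_j$ for $j\ge1$, computes \eqref{target} and \eqref{pace}, and shuts off as in Step 5 and the stock-out rule. Its other prices are arbitrary. Let $X_j=F_{[t_j,1]}(\mu^*)$. With the stock-out rule switched off, define
\begin{align*}
\Delta=E\Big[&\int_0^{t_1}|\lambda(p_t)-q_t^*|^2dt+\sum_{j=1}^{j^*-1}\int_{t_j}^{t_{j+1}}|\lambda(p_t)-q(s(t)A^\top\mu_j)|^2dt\\
&+|\hat\mu-\mu^*|^2+\sum_{j=0}^{j^*}\frac{|\hat X_j-X_j|^2}{\tau_j}\Big].
\end{align*}

\begin{lemma}\label{lem:pace}
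A paced policy is admissible and satisfies $R_n^\pi(\lambda)\le C(\Delta+\tau_{\bar\jmath}+\bar\jmath/n)$. With the stock-out rule switched off, $E\sum_{j=1}^{j^*}\tau_j|\mu_j-\hat\mu|^2\le C(\Delta+\bar\jmath/n)$.
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{app:pace}. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:upper}.} FPA is paced, with $\tau_{\bar\jmath}\le C\varepsilon^2$ and $\bar\jmath=O(\log n)$. It suffices to show that $\Delta=O^*(\varepsilon^2)$.

\emph{Timing.} There are $O(\log n)$ forecasts. By Lemma \ref{lem:forecast}, those at the opening take total time $O^*(\varepsilon^{-\beta-1}/n)=O^*(\varepsilon)$, so they end within the first piece. A window ending at $t_j$ has length $O^*(\min\{\varepsilon,\tau_j\sqrt\varepsilon\})$. It therefore lies in the last piece and begins after $t_{j-1}$ and after the opening forecasts.

\emph{Estimates.} Let $u_i=(E|\mu^i-\mu^*|^2)^{1/2}$. Lemmas \ref{lem:basic}(d) and \ref{lem:forecast} give $u_{i+1}\le(1-\theta)u_i+O^*(\delta_i)$. Since $\delta_{i+1}\ge(1-\theta/2)\delta_i$, induction gives $u_i=O^*(\delta_i)$ uniformly in $i$. Hence $E|\hat\mu-\mu^*|^2=O^*(\varepsilon^2)$. Also $|F_{[t_j,1]}(\hat\mu)-X_j|\le C\tau_j|\hat\mu-\mu^*|$. By Lemma \ref{lem:forecast}, each term of the last sum in $\Delta$ contributes $O^*(\varepsilon^2)$.

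\emph{Opening forecasts.} During an opening forecast with arguments $\mu$ and $\delta$,
\[
|\lambda(p_t)-q_t^*|^2\le C\big(|\lambda(p_t)-q(s(0)A^\top\mu)|^2+|\mu-\mu^*|^2+t^2\big).
\]
The first two terms contribute $n^{-1}O^*(\delta^{-\beta}+\delta^{-\beta-1}\delta^2)=O^*(\varepsilon^2)$. The third contributes $O^*(\varepsilon^3)$.

\emph{Tracking.} There are $O(n^{1/5})$ blocks, each of size at most $n^{4/5}$. By Lemma \ref{lem:search} their deviations contribute $n^{-1}O^*(n^{1/5}n^{2/5})$. The variation of $s$ within blocks adds $Cn^{-2/5}$, and the use of $\hat\mu$ in Step 4 adds $CE|\hat\mu-\mu^*|^2$. All of these are $O^*(\varepsilon^2)$.

\emph{Windows.} In the window ending at $t_j$, the deviation from $s(t_j)\hat\mu$ contributes $O^*(\varepsilon^{-\beta}/n)=O^*(\varepsilon^2)$, and the variation of $s$ contributes $O^*(\varepsilon^3)$. It remains to pass from $\hat\mu$ to the bid price used in $\Delta$. For $j=1$ this adds $O^*(\varepsilon^2)$. For $j\ge2$ it adds $O^*(\sqrt\varepsilon)\,\tau_{j-1}|\mu_{j-1}-\hat\mu|^2$.

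Adding these bounds and using the second part of Lemma \ref{lem:pace}, we get $\Delta\le O^*(\varepsilon^2)+O^*(\sqrt\varepsilon)\Delta$. As $\Delta$ is finite, $\Delta=O^*(\varepsilon^2)=O^*(n^{-\alpha})$. $\Box$

\section{Lower Bound Examples}

We now show that the exponent $\alpha$ cannot be improved. Call $\lambda_0\in\Gamma$ \emph{interior} if it satisfies parts 1 and 2 of Assumption 1 with strictly smaller $K$ and $h_2$ and strictly larger $h_1$, and its bid prices are all less than $\bar\mu$. In this section constants may also depend on $\lambda_0$.

\begin{theorem}\label{th:lower}
Let $g$ be nonconstant, and let $\Gamma$ contain an interior $\lambda_0$ with at least $\min\{m,2\}$ scarce resources. There is $c>0$ such that for all large $n$ and every admissible policy $\pi$,
\[
\sup_{\lambda\in\Gamma}R_n^\pi(\lambda)\ge c\,n^{-\alpha}.
\]
\end{theorem}

The demand functions in the proof converge uniformly to $\lambda_0$, so the difficulty is present around every such instance. Instances exist for every $g$ and $A$. Take a positive vector $v$ and $\lambda_0(p)=2v-p$ on $\prod_i[v_i/2,3v_i/2]$, so that $q(z)=v-z/2$. Take $\bar\mu$ and $\zeta$ small, and set $x=F(\mu^*)$ for any $\mu^*\in(0,\bar\mu)^m$.

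We perturb the maximal profit, because consumption depends linearly on it. Subscripts $0$ and $f$ indicate the demand function. In this section $\mu_0$ and $\mu_f$ denote the optimal bid prices.

\begin{lemma}\label{lem:perturb}
Let $Z_0\subset Z$ be compact. There is $a_0>0$ such that for every smooth $f$ supported in $Z_0$ with $\|f\|_{C^2}\le a_0$, some $\lambda_f\in\Gamma$ has the following properties.
\begin{enumerate}[(a)]
\item $\Pi_f=\Pi_0+f$ and $q_f=q_0-\nabla f$ on $Z$.
\item $\lambda_f=\lambda_0$ outside $p_0(\supp f)$. On this set $|\lambda_f-\lambda_0|\le C\|f\|_\infty$, and all coordinates of $\lambda_f$ and $\lambda_0$ are at least $c$.
\item $\lambda_f-\lambda_0$ is additive over functions $f$ with disjoint supports.
\item For two such functions $f$ and $f'$, $|\mu_f-\mu_{f'}|\le C\int_0^1|\nabla(f-f')(s(t)A^\top\mu_f)|\,dt$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{app:perturb}. $\Box$

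\medskip
By \eqref{identity}, every admissible policy satisfies
\begin{equation}\label{gaplower}
R_n^\pi(\lambda)\ge c\,E\int_0^1G(z_t^*,p_t)\,dt .
\end{equation}
We combine this with the usual testing argument. Primes refer to $\lambda'$.

\begin{lemma}\label{lem:test}
Let $\lambda,\lambda'\in\Gamma$ agree outside a set $B$ of prices. On $B$, let $|\lambda-\lambda'|\le\xi$ and let all coordinates of both be at least $c$. For $t\le u\le1$,
\[
E\,G(z_t^*,p_t)+E'G'(z_t^{*\prime},p_t)\ge c\,|p_t^*-p_t^{*\prime}|^2\exp\Big(-Cn\xi^2E\int_0^u1\{p_{t'}\in B\}\,dt'\Big).
\]
\end{lemma}

\noindent{\bf Proof.} The Kullback--Leibler divergence between the two laws of the history up to time $u$ is \cite{bre}
\[
\mathcal K=nE\int_0^u\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big)(p_{t'})\,dt'\le Cn\xi^2E\int_0^u1\{p_{t'}\in B\}\,dt'.
\]
Let $\mathcal E$ be the event that $p_t$ lies in $\cP$ and is closer to $p_t^{*\prime}$ than to $p_t^*$. By Lemma \ref{lem:basic}(a,b), the first gap is at least $c|p_t^*-p_t^{*\prime}|^2$ on $\mathcal E$, and the second is at least this on $\mathcal E^c$. The Bretagnolle--Huber inequality \cite[Theorem 2.2]{tsy} gives $P(\mathcal E)+P'(\mathcal E^c)\ge e^{-\mathcal K}/2$. $\Box$

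\subsection{The Cost of Forecasting}\label{sec:plan}

Here we prove Theorem \ref{th:lower} when $m\ge2$, and when $m=1$ and $k(g)\ge3$. We change demand only at prices that are far from optimal at the opening, in a way that changes the optimal opening price.

Choose a level $s_*\ne s(0)$. If $m=1$, let it be the value of $s_P=1/g_P$ at a point of order $k$. If $m\ge2$, let it be the value of $s$ at an interior point of a piece. Put $z_t=s(t)A^\top\mu_0$ and $z_*=s_*A^\top\mu_0$. Since $A^\top\mu_0\ne0$, there are a closed ball $Z_0\subset Z$ around $z_*$ and a time $u>0$ such that $z_t$ stays at distance at least $c$ from $Z_0$ for $t\le u$. Let $\chi\ge0$ be smooth, supported in $Z_0$ and equal to $1$ near $z_*$. For small $w$ put
\begin{equation}\label{ridge}
f(z)=a\,w^2\,\psi\Big(\frac{v\cdot(z-z_*)}{w}\Big)\chi(z).
\end{equation}
Here $\psi$ is smooth with compact support, and $a>0$ is a constant small enough for Lemma \ref{lem:perturb}. We claim that $v$ and $\psi$ can be chosen so that, for some scarce resource $i$ and all small $w$,
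\begin{equation}\label{shift}
\Big|\int_0^1(A\nabla f(z_t))_i\,dt\Big|\ge c\,w^{1+1/k}.
\end{equation}

\emph{Two scarce resources.} Their rows of $A$ span a plane. Take $v\ne0$ in this plane and orthogonal to $A^\top\mu_0$, and take $\psi(0)=0$, $\psi'(0)=1$. Then $v\cdot(z_t-z_*)=0$ for all $t$, so $\nabla f(z_t)=aw\chi(z_t)v$. We have $\int\chi(z_t)\,dt>0$, and $(Av)_i\ne0$ for one of the two resources. This gives \eqref{shift} with $k=\infty$.

\emph{One resource.} Take $v$ with $v\cdot A^\top\mu_0=1$. For small $w$ the integral in \eqref{shift} is
\[
\frac{aw}{\mu_0}\int_0^1\psi'\Big(\frac{s(t)-s_*}{w}\Big)dt .
\]
If $k=\infty$, take $\psi'(0)=1$. The last integral then tends to the measure of $\{s=s_*\}$, which is positive.

If $k<\infty$, the level $s_*$ is approached along finitely many one-sided branches of $s$, each of some order $j\le k$. On such a branch $s-s_*\sim\pm c|t-t'|^j$. After rescaling time by $w^{1/j}$, the branch contributes
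\[
w^{1/j}\Big(c'\int_0^\infty\psi'(\pm y)\,y^{1/j-1}dy+o(1)\Big),\qquad c'>0,
\]
to the last integral. Pick a branch of order $k$. Let $\psi\ge0$ be nonzero and supported in $(1,2)$ or in $(-2,-1)$, according to the sign of this branch. Branches of the other sign contribute nothing, and branches of lower order contribute $o(w^{1/k})$. For the remaining ones, integration by parts turns the integral into $\pm(1-1/k)\int_0^\infty\psi(\pm y)y^{1/k-2}dy$. These numbers are nonzero and have the same sign. This proves \eqref{shift}.

\medskip
By Lemma \ref{lem:perturb}(d), $|\mu_f-\mu_0|\le Cw$. So resource $i$ is also scarce for $\lambda_f$, and $F_f(\mu_f)_i=x_i=F_0(\mu_0)_i$. The left side of \eqref{shift} is $|F_0(\mu_0)_i-F_f(\mu_0)_i|$, and $F_f$ is Lipschitz. Hence $|\mu_f-\mu_0|\ge cw^{1+1/k}$.

For $t\le u$, both $s(t)A^\top\mu_0$ and $s(t)A^\top\mu_f$ lie outside $Z_0$, where $p_f=p_0$. The two optimal prices at such a time therefore differ by at least $cw^{1+1/k}$. Moreover $G_0(z_t,p)\ge c$ for $t\le u$ and $p\in p_0(Z_0)$. By \eqref{gaplower}, the expected time spent at these prices before $u$ is at most $CR_n^\pi(\lambda_0)$ under $\lambda_0$. Integrating Lemma \ref{lem:test} over $[0,u]$ gives
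\begin{equation}\label{tradeoff}
R_n^\pi(\lambda_0)+R_n^\pi(\lambda_f)\ge c\,w^{2+2/k}\exp\big(-Cnw^4R_n^\pi(\lambda_0)\big).
\end{equation}
Choose $w$ with $w^{2+2/k}=n^{-\alpha}$. Then $nw^4=n^\alpha$. Either $R_n^\pi(\lambda_0)\ge n^{-\alpha}$, or the right side of \eqref{tradeoff} is at least $cn^{-\alpha}$. $\Box$

\subsection{The Cost of Tracking}\label{sec:track}

It remains to treat $m=1$ and $k(g)\le2$, where $\alpha=2/5$. We use Assouad's method \cite{tsy}. Every constant piece now has level $s(0)$, so some piece is nonconstant. Choose a closed interval $I$ inside it on which $s'\ne0$ and $s\ne s(0)$.

Let $w=n^{-1/5}$ and $z_t=s(t)A^\top\mu_0$. Choose $L\asymp1/w$ times $u_l\in I$ such that the closed balls $B_l$ of radius $w$ around $z_{u_l}$ are disjoint. Let $\Psi$ be smooth and supported in the unit ball, with $\nabla\Psi=\mathbf e_1$ on the ball of radius $1/2$. For $\vartheta\in\{0,1\}^L$, let $\lambda_\vartheta$ be given by Lemma \ref{lem:perturb} for
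\[
f(z)=aw^2\sum_l\vartheta_l\,\Psi\big((z-z_{u_l})/w\big).
\]
Then $|\mu_\vartheta-\mu_0|\le Caw$. For a small constant $a$, there are disjoint intervals $I_l$ of length $cw$ on which $|s(t)A^\top\mu_\vartheta-z_{u_l}|\le w/2$ for every $\vartheta$.

Let $\vartheta$ and $\vartheta'$ differ only in coordinate $l$. The time that $s$ spends within $Cw$ of a level in $s(I)$ is $o(1)$, uniformly in the level, because no constant piece has its level in the compact set $s(I)$. Lemma \ref{lem:perturb}(d) therefore gives $|\mu_\vartheta-\mu_{\vartheta'}|=o(w)$. On $I_l$ the two optimal demand vectors differ by at least $aw-o(w)$. Since $|\lambda_\vartheta-\lambda_{\vartheta'}|\le Cw^2$, the two optimal prices differ by at least $cw$.

Let $T_l$ be the total time spent at prices in $p_0(B_l)$, so that $\sum_lT_l\le1$. Integrate Lemma \ref{lem:test} over $I_l$, sum over $l$ and average over $\vartheta$. By \eqref{gaplower} and Jensen's inequality,
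\[
\max_\vartheta R_n^\pi(\lambda_\vartheta)\ge cw^3\sum_l2^{-L}\sum_\vartheta e^{-Cnw^4E_\vartheta T_l}\ge cLw^3e^{-Cnw^4/L}\ge cn^{-2/5}.
\]
This completes the proof of Theorem \ref{th:lower}. $\Box$

\medskip\noindent{\bf Remark.} Let $k=\infty$. The argument for \eqref{tradeoff} has two further consequences. First, a policy with regret $O(n^{-1/2})$ at the single instance $\lambda_0$ has worst-case regret at least $cn^{-1/4}$, as one sees by taking $w=n^{-1/8}$. A minimax optimal policy must therefore pay for experiments far from the current optimal price.

Second, no fixed number of derivatives restores the rate $n^{-1/2}$. Let $\lambda_0$ be smooth and replace $w^2$ by $w^\ell$ in \eqref{ridge}, for an integer $\ell\ge2$. Since $\nabla r_f$ is the inverse of $q_0-\nabla f$, the derivatives of $r_f$ up to order $\ell$ stay bounded. The right side of \eqref{tradeoff} becomes $cw^{2\ell-2}\exp(-Cnw^{2\ell}R_n^\pi(\lambda_0))$, which gives the lower bound $cn^{-(\ell-1)/(2\ell-1)}$.

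\section{The Value of Information}\label{sec:info}

We now return to the two comparisons in \cite{wdy}. For $\lambda,\lambda'\in\Gamma$ let
\[
\dist(\lambda,\lambda')=\sup_{z\in Z}\big(|p(z)-p'(z)|+|q(z)-q'(z)|\big),
\]
where primes again refer to $\lambda'$. Call $\Gamma'\subset\Gamma$ \emph{finitely identified} if there are finitely many prices $p^l$ with $\dist(\lambda,\lambda')\le C\max_l|\lambda(p^l)-\lambda'(p^l)|$ on $\Gamma'$. This is the kind of condition used for parametric families in \cite{bz}. For example, it holds for the affine members of $\Gamma$, with any $d+1$ affinely independent prices.

For $d=m=1$, Assumption 1 forces $\lambda$ to be decreasing, and $n\lambda(p)$ is the arrival rate of customers willing to buy at $p$. We say that \emph{valuations are observed} if the seller learns, after each arrival, at which prices in $\cP$ that customer would have bought. Customers still pay the posted price.

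\begin{theorem}\label{th:info}
Let $g$ be any calendar.
\begin{enumerate}[(a)]
\item If $\Gamma'$ is finitely identified, some admissible policy has regret $O(n^{-1/2})$ uniformly on $\Gamma'$.
\item If $d=m=1$ and valuations are observed, some admissible policy has regret $O^*(n^{-2/3})$ uniformly on $\Gamma$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} We use a paced policy with $t_1=1/2$, where $\bar\jmath$ is the first index with $\tau_{\bar\jmath}\le1/n$. The seller keeps an estimate $\hat\lambda_t\in\Gamma$, which is frozen from time $1/2$ on. Before $1/2$ she posts the optimal deterministic price of $\hat\lambda_t$. She then computes $\hat\mu$ and the $\hat X_j$ from $\hat\lambda_{1/2}$, and posts its price $\hat p(s(t)A^\top\mu_j)$ on $[t_j,t_{j+1})$.

By the contraction in Lemma \ref{lem:basic}(d), the bid prices of two members of $\Gamma$ differ by at most $C\dist$. Their vectors $X_j$ then differ by at most $C\tau_j\dist$. Lemma \ref{lem:pace} gives
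\begin{equation}\label{plug}
R_n^\pi(\lambda)\le C\int_0^1E\dist(\hat\lambda_t,\lambda)^2dt+Cn^{-1}\log n .
\end{equation}
Posting other prices for an initial time $u<1/2$ adds at most $Cu$. Taking $\hat\lambda_t=\lambda$ gives the bound for known demand stated earlier.

(a) Post each $p^l$ for time $n^{-1/2}$. Choose $\hat\lambda\in\Gamma'$ whose largest discrepancy from the observed rates is within $1/n$ of the least possible. Then $E\dist(\hat\lambda,\lambda)^2\le Cn^{-1/2}$, and \eqref{plug} applies.

(b) Update the estimate at the times $t=2^{-i}\in[1/n,1/2]$. At such a time take a uniform grid in $\cP$ with spacing $h\asymp(nt)^{-1/3}$. For a function $\phi$ on the grid, let $\|\phi\|_h$ be the largest of the numbers $|\phi(p)|/h$ and $|\phi(p+h)-\phi(p)|/h^2$. Let $\tilde\lambda(p)$ be the number of customers so far who would buy at $p$, divided by $nt$. Its values have variance at most $Ch^3$, and its increments have variance at most $Ch^4$. Poisson tail bounds and a union bound give $E\|\tilde\lambda-\lambda\|_h^2=O^*(1)$. Choose $\hat\lambda\in\Gamma$ minimizing $\|\tilde\lambda-\hat\lambda\|_h$ to within $1$. Then $\Xi=1+\|\hat\lambda-\lambda\|_h$ satisfies $E\Xi^2=O^*(1)$.

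Fix $z\in Z$, and let $p$ and $\hat p$ be the grid points nearest to $p(z)$ and $\hat p(z)$. On the grid, the difference of the two profit functions is $C\Xi h$-Lipschitz. By Lemma \ref{lem:basic}(a) for both demand functions,
\[
c|\hat p-p(z)|^2\le G(z,\hat p)\le G(z,p)+\hat G(z,\hat p)+C\Xi h|\hat p-p|\le Ch^2+C\Xi h|\hat p-p|.
\]
Hence $|\hat p(z)-p(z)|\le C\Xi h$. Since $\|\hat\lambda-\lambda\|_\infty\le C\Xi h$, also $|\hat q(z)-q(z)|\le C\Xi h$. So $E\dist(\hat\lambda_t,\lambda)^2=O^*((nt)^{-2/3})$, and \eqref{plug} finishes the proof. $\Box$

\medskip
Thus, for one product and any nonconstant calendar, a parametric form reduces the worst-case regret by a factor of at least $n^{1/10}$, up to logarithms. Observed valuations reduce it by at least $n^{4/15}$. For a two-level calendar these factors are $n^{1/6}$ and $n^{1/3}$. Part (b) also holds for a constant calendar. The bidding rate $n^{-1/2}$ used for comparison in \cite{wdy} comes from the model of \cite{awy}, which makes no regularity assumptions on demand.

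\section{Conclusion and Future Work}

We have determined the minimax regret of pricing fixed inventories under any known piecewise analytic calendar. The agreement between parametric and non-parametric learning found in \cite{wdy} depends on the optimal price being constant. When it moves, the seller pays both to track it and to forecast its consumption. The flatness of the calendar and the number of scarce resources decide which cost is larger.

Several questions remain. We have not optimized the logarithmic factors, and the nets in Search make our constants exponential in $d$. Assumption 1 excludes kinks in the revenue function and plans that stop selling a product for part of the season. For smoother demand we have only a lower bound. Finally, the calendar itself may have to be learned.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(a) The map $\nabla r$ is bi-Lipschitz on the interior of $\cQ$, and $\nabla r(q(z))=z$. Hence $q$ is bi-Lipschitz and differentiable, $\nabla\Pi=-q$, and $\nabla^2\Pi=(-\nabla^2r)^{-1}$ has eigenvalues in $[1/h_2,1/h_1]$. The bounds on $G$ follow from Taylor's formula for $r$ at $q(z)$ and part 1 of Assumption 1.

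(b) Let $u=\zeta/2$ and $z'=z_t^*+u\mathbf e_i\in Z$. Strong convexity of $\Pi$ gives $q_i(z_t^*)\ge q_i(z')+u/h_2\ge u/h_2$. It also gives $\Pi(z_t^*)\ge\Pi(z')+uq_i(z')+u^2/(2h_2)\ge u^2/(2h_2)$.

(c) For every price $p$,
\[
g(t)\,p\cdot\lambda(p)=g(t)\Pi(z_t^*)-g(t)G(z_t^*,p)+\mu^*\cdot A\lambda(p).
\]
A feasible deterministic path therefore earns at most $\int g(t)\Pi(z_t^*)\,dt+\mu^*\cdot x$. By part 4 of Assumption 1, the path $p_t^*$ is feasible and attains this value. So the value is $J^D$, and it is at least $c$ by (b). Integrating the same equation along a random path and taking expectations gives \eqref{identity}.

(d) The matrix $H$ is an average of matrices $s(t)A\nabla^2\Pi(z)A^\top$ with $z\in Z$. As $A$ has rank $m$, it is symmetric with eigenvalues in some fixed interval $[c,C]$. Take $\kappa=1/C$ and $\theta=\min\{c/C,1/2\}$. The projection is nonexpansive, and part 4 of Assumption 1 makes $\mu^*$ a fixed point. The contraction property uses only parts 1--3. $\Box$

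\subsection{Proof of Lemma \ref{lem:search}}\label{app:search}

Let $z=A^\top y$ and write $c'|p-p(z)|^2\le G(z,p)\le C'|p-p(z)|^2$. Choose $c_0$ with $C'c_0^2\le c'/8$. By Bernstein's inequality for Poisson variables, $C_0$ can be chosen so that, in a round of radius $\rho$, each estimate of $(p-z)\cdot\lambda(p)$ is within $c'\rho^2/16$ with conditional probability at least $1-n^{-4}$. The sizes of the rounds grow geometrically, so there are $O(\log n)$ estimates.

Suppose that all of them are accurate. If the current ball contains $p(z)$, some net point has gap at most $c'\rho^2/8$. The chosen point then has gap at most $c'\rho^2/4$, so it is within $\rho/2$ of $p(z)$. By induction every ball contains $p(z)$. A round then adds at most
\[
C\rho^2\min\{S,\rho^{-4}\log n\}\le C\sqrt{S\log n}
\]
to the deviation. In all cases $D\le CS$. Hence $ED^2=O^*(S)$.

Finally, $S(V-W(y))$ is the sum of $-n\int G(z,p_t)\,dt$, which is at most $CD$ in absolute value, and a martingale with variance at most $CS$. $\Box$

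\subsection{Proof of Inequality \eqref{rough}}\label{app:rough}

Here $m=1$, $k<\infty$ and $\mu>0$. A constant piece has level $s(0)$. If it meets $[1-\tau,1]$, then \eqref{level} forces $\sigma=s(0)$, so it contributes nothing to $\nu_2$.

Cut the other pieces into finitely many intervals on which $s$ is strictly monotone and $|s'|$ is monotone. Each contributes at most two measures to $\nu_2$, one on each side of $y_0$. Each of these has a monotone density on an interval. If a density $\phi$ vanishes to the left of $y_1$ and is nonincreasing to the right of $y_1$, then for $v>0$,
\[
\int|\phi(y)-\phi(y-v)|\,dy=2\int_{y_1}^{y_1+v}\phi(y)\,dy.
\]
The increasing case is symmetric. It therefore suffices to bound the length $\ell$ of a time interval that lies in $[1-\tau,1]$ and in one of our intervals, and on which $\mu s$ varies by at most $w$ and $\mu|s-\sigma|>\sqrt\delta$.

Let $t'$ be the endpoint of our interval at which $|s_P'|$ is least, and let $j$ be its order. Then $|s'(t)|\asymp|t-t'|^{j-1}$ on the whole interval. If $j\le k$, we get $w/\mu\ge c\ell^j\ge c\ell^k$. If $j>k$, the definition of $k$ forces $s_P(t')=s(0)$. By \eqref{level},
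\[
|s'(t)|\ge c|s(t)-s(0)|\ge c|s(t)-\sigma|\ge c\sqrt\delta/\mu ,
\]
so $\ell\le Cw/\sqrt\delta$. $\Box$

\subsection{Proof of Lemma \ref{lem:pace}}\label{app:pace}

Sales occur one at a time and each uses at most $\bar A$ units of a resource, so the stock-out rule makes the policy admissible. We first switch the rule off.

\emph{The target.} Let $\xi=|\hat X_0-X_0|+|\hat\mu-\mu^*|$, so that $E\xi^2\le2\Delta$. Part 4 of Assumption 1 gives $X_0=\min\{x,X_0+\mu^*\}$. If $\mu_i^*>0$, then $X_{0,i}=x_i$ and $x_i-\hat x_i\le(\xi-\mu_i^*)^+$. Hence
\begin{equation}\label{targetbound}
|\hat x-X_0|\le\xi,\qquad \mu^*\cdot(x-\hat x)\le m\xi^2 .
\end{equation}

\emph{The feedback.} Let $e_j=U(t_j)+X_j-\hat x$, so that $\hat e_j=e_j+\hat X_j-X_j$. We have $e_1=U(t_1)-\int_0^{t_1}Aq_t^*\,dt+X_0-\hat x$, and thus $E|e_1|^2\le C(\Delta+1/n)$. For $1\le j<j^*$ let $I_j=[t_j,t_{j+1}]$, which has length $\theta\tau_j$. Then
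\[
e_{j+1}-e_j=F_{I_j}(\mu_j)-F_{I_j}(\mu^*)+\int_{I_j}A\big(\lambda(p_t)-q(s(t)A^\top\mu_j)\big)dt+M_j,
\]
where $M_j$ is a martingale increment with conditional second moment at most $C\tau_j/n$. By Lemma \ref{lem:basic}(d) and \eqref{pace},
\[
F_{I_j}(\mu_j)-F_{I_j}(\mu^*)=-\kappa H_j\hat e_j-\theta\tau_jH_j(\hat\mu-\mu^*).
\]
So $e_{j+1}=(\mathrm{Id}-\kappa H_j)e_j+v_j$, where by the Cauchy--Schwarz inequality
\[
\frac{|v_j|^2}{\tau_j}\le C\Big(\frac{|\hat X_j-X_j|^2}{\tau_j}+\tau_j|\hat\mu-\mu^*|^2+\int_{I_j}|\lambda(p_t)-q(s(t)A^\top\mu_j)|^2dt+\frac{|M_j|^2}{\tau_j}\Big).
\]
We have $|e_{j+1}|^2\le(1+\theta/2)(1-\theta)^2|e_j|^2+C|v_j|^2$ and $\tau_{j+1}=(1-\theta)\tau_j$. Therefore
\[
\frac{|e_{j+1}|^2}{\tau_{j+1}}\le\Big(1-\frac\theta2\Big)\frac{|e_j|^2}{\tau_j}+C\frac{|v_j|^2}{\tau_j}.
\]
Summing over $j<j^*$ and taking expectations gives
\begin{equation}\label{sumbound}
E\sum_{j=1}^{j^*}\frac{|e_j|^2+|\hat e_j|^2}{\tau_j}\le C(\Delta+\bar\jmath/n).
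\end{equation}
Since $\tau_j|\mu_j-\hat\mu|^2\le C|\hat e_j|^2/\tau_j$, this proves the second assertion.

\emph{The end of the season.} Put $\Delta'=\Delta+\tau_{\bar\jmath}+\bar\jmath/n$. If $j^*<\bar\jmath$, then $|\hat e_{j^*}|\ge c\tau_{j^*}$. In all cases, therefore,
\[
\tau_{j^*}\le\tau_{\bar\jmath}+C\frac{|\hat e_{j^*}|^2}{\tau_{j^*}},\qquad
|U(1)-\hat x|\le|e_{j^*}|+C\tau_{j^*}\le\frac{|e_{j^*}|^2}{\tau_{j^*}}+C\tau_{j^*}.
\]
With \eqref{sumbound} and the Lipschitz continuity of $q$, we obtain
\begin{equation}\label{final}
E|U(1)-\hat x|\le C\Delta',\qquad E\int_0^1|\lambda(p_t)-q_t^*|^2dt\le C\Delta'.
\end{equation}
By Lemma \ref{lem:basic}(a,b), $G(z_t^*,p)\le C|\lambda(p)-q_t^*|^2$ for all $p$, including $p_\infty$. Now \eqref{targetbound} and \eqref{final} bound the right side of \eqref{identity} by $C\Delta'$.

\emph{Stock-outs.} Let $T_i$ be the first time at which $U_i>x_i-\bar A/n$, or $1$ if there is none. Switching the rule on lowers $J_n^\pi/n$ by at most $C\sum_iE(1-T_i)$. Since $(Aq_t^*)_i\ge c$, every price satisfies
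\[
1\le C\big((A\lambda(p))_i+|\lambda(p)-q_t^*|^2\big).
\]
Integrating from $T_i$ to $1$ and using optional stopping gives
\[
E(1-T_i)\le CE\big(U_i(1)-U_i(T_i)\big)+C\Delta'.
\]
As $\hat x\le x$, we have $U_i(1)-U_i(T_i)\le|U(1)-\hat x|+\bar A/n$. So the rule costs at most $C\Delta'$. Dividing by $J^D\ge c$ completes the proof. $\Box$

\subsection{Proof of Lemma \ref{lem:perturb}}\label{app:perturb}

We use the following consequence of the contraction principle twice. If $u:\R^d\to\R^d$ has Lipschitz constant less than $1$ and vanishes outside a set $D$, then $\mathrm{id}+u$ is a bi-Lipschitz bijection of $\R^d$ that maps $D$ onto itself.

Let $D=q_0(\supp f)$. It is a compact subset of the open set $q_0(Z)$, which lies in the interior of $\cQ$. All coordinates are at least $c$ on $q_0(Z_0)$. The map $u_1=-\nabla f\circ\nabla r_0$, extended by zero outside $D$, is $Ca_0$-Lipschitz. Hence $q_f=q_0-\nabla f=(\mathrm{id}+u_1)\circ q_0$ is a bi-Lipschitz bijection from $Z$ to $q_0(Z)$. For small $a_0$ the function $\Pi_0+f$ is strongly convex. Define
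\[
r_f(q)=\min_{z\in Z}\{\Pi_0(z)+f(z)+z\cdot q\}\qquad\text{for }q\in q_0(Z),
\]
and $r_f=r_0$ elsewhere in $\cQ$. The minimum is attained at $z=q_f^{-1}(q)$, and the same formula with $f=0$ gives $r_0$. It follows that $r_f=r_0$ outside $D$, and that on $q_0(Z)$,
\[
|r_f-r_0|\le\|f\|_\infty,\qquad\nabla r_f=q_f^{-1},\qquad|\nabla r_f-\nabla r_0|\le Ca_0 .
\]
Also $-\nabla^2r_f(q_f(z))=(\nabla^2\Pi_0(z)+\nabla^2f(z))^{-1}$. Since $\lambda_0$ is interior, $r_f$ satisfies part 2 of Assumption 1 for small $a_0$. By concavity, $r_f(q)-z\cdot q$ is maximized at $q_f(z)$, with value $\Pi_0(z)+f(z)$. This value is positive for small $a_0$. We have proved part 3 of the assumption and (a).

Next put
\[
\gamma_f(q)=\gamma_0(q)+(r_f-r_0)(q)\,\frac{q}{|q|^2}\quad\text{on }D,\qquad\gamma_f=\gamma_0\quad\text{elsewhere},
\]
so that $q\cdot\gamma_f(q)=r_f(q)$. Then $\gamma_f\circ\lambda_0=\mathrm{id}+u_2$, where $u_2$ vanishes outside $\gamma_0(D)=p_0(\supp f)$. This set lies in the interior of $\cP$ by invariance of domain. Extended by zero, $u_2$ is $Ca_0$-Lipschitz, and $|u_2|\le C\|f\|_\infty$. So $\gamma_f$ is a bijection from $\cQ$ to $\cP$ with inverse $\lambda_f=\lambda_0\circ(\mathrm{id}+u_2)^{-1}$. The Lipschitz constants change by a factor of at most $1+Ca_0$. This gives part 1 of the assumption and (b).

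For functions with disjoint supports, both bijections act separately on the corresponding disjoint sets and map each of them onto itself. This gives (c).

Finally let $\mu_f$ be the fixed point of the contraction in Lemma \ref{lem:basic}(d) for $\lambda_f$. Comparing two such contractions gives
\[
\theta|\mu_f-\mu_{f'}|\le\kappa|F_f(\mu_f)-F_{f'}(\mu_f)|,
\]
which implies (d). With $f'=0$ it shows that all coordinates of $\mu_f$ are less than $\bar\mu$ for small $a_0$. The fixed point equation then says that $F_f(\mu_f)\le x$ and $\mu_f\cdot(x-F_f(\mu_f))=0$. This is part 4 of the assumption, so $\lambda_f\in\Gamma$. $\Box$

\end{document}
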